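# Efficient Human Computation with Teachers Who Disagree on Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

When the labeling of a large data set is divided between many teachers, they disagree on more than names. One says "dog" where another distinguishes breeds, and neighboring concepts are delimited in different places. We determine the cost of obtaining globally consistent labels from such teachers. It depends on three parameters: the ratio $\alpha$ between a teacher's workload and the number of classes, the probability $\rho$ that a teacher tells two given classes apart, and the breadth $k$ of the teachers' concepts, which is $1$ for a common taxonomy. We show that the optimal worst-case number of labels per instance is $\Theta(1/\alpha+k\ln(e/\rho))$, and that it is asymptotic to $k\ln(e/\rho)$ when this term is large and dominant. For a taxonomy, the optimal efficiency tends to exactly $1/(1+\ln(1/\rho))$ as $\alpha\to\infty$. Our algorithm is not given the teachers' concepts. It selects teachers by short tests, and without such selection order $1/(\alpha\rho)$ labels per instance are necessary.

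## 1 Introduction

Large training sets are labeled by many people, each of whom sees a small part of the data. Gilad-Bachrach, Bar-Hillel and Ein-Dor (2009) asked how much labor is needed to make their labels consistent. They identified three kinds of disagreement between teachers: different names, different levels of abstraction, and different boundaries between concepts. Their analysis covers the first kind, so that every teacher recognizes exactly the true classes. They left the other two aside, and proposed unequal resolution and teacher selection as topics for further research.

The remaining kinds change the problem substantially. Two instances that receive the same label need no longer belong to the same class, so they cannot be contracted. A given distinction may be known to few teachers, and nobody need know all of them. Moreover, a teacher who labels fewer instances than there are classes cannot even be shown one example of each class.

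One might expect the cost of coordination to be multiplied by the cost of finding somebody who knows the answer. We show that the two costs only add, and that the second is logarithmic in the rarity of the knowledge.

### 1.1 Relevant literature

For teachers who disagree only on names, Gilad-Bachrach et al. (2009) showed that the optimal efficiency has order $\min(1,\alpha)$. Such a teacher answers a *strong subset query* in the sense of Black, Mazumdar and Saha (2025), who study the tradeoff between queries and rounds; see also Chakrabarty, Dudeja and Saulpic (2026). In these works every answer refers to the true partition.

Gomes et al. (2011) and Jain et al. (2016) developed methods for combining workers who cluster by different criteria and at different granularities. Fotakis et al. (2021) studied learning from coarse labels whose meaning is given to the learner. Testing workers on instances of known class is standard (Ho, Jabbari and Vaughan, 2013). To our knowledge, the optimal labeling cost with coarse, uncoordinated teachers of limited workload was not known.

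Our second stage is the active learning rule of Cohn, Atlas and Ladner (1994), with teachers in the role of examples and classes in the role of hypotheses. Breadth is a known parameter of set systems (see Aschenbrenner et al., 2016), and under this translation it is the star number of Hanneke and Yang (2015). Logarithmic bounds for that rule appear in Wiener, Hanneke and El-Yaniv (2015) and Hanneke (2016). They concern queries whose answers are known for every hypothesis, which is precisely what a teacher of limited workload does not provide. Our contribution is to overcome this at an additive cost, and to find the leading constant together with a matching lower bound. We use $\varepsilon$-nets (Haussler and Welzl, 1987), backwards analysis (Gärtner and Welzl, 2001), and Katona's (1974) proof of the set-pair inequality of Bollobás (1965).

### 1.2 The labeling problem with unequal concepts

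We must label a sequence $\sigma$ of $n$ instances whose classes lie in $[c]=\{1,\dots,c\}$. A *teacher* partitions $[c]$ into *concepts* and gives them distinct, private names. She labels an instance with the name of the concept containing its class. She *splits* a set of classes if it is not contained in one of her concepts.

A *crowd* is a finitely supported distribution over teachers. An algorithm recruits independent teachers from an unknown crowd and requests at most $l=\lfloor\alpha c\rfloor$ labels from each. Requests may depend on earlier answers, and a teacher may be dismissed early. Every label is counted, including those used for testing.

As in the representatives algorithm of Gilad-Bachrach et al., one representative of each class is available. To label a set of classes means to label their representatives. We remove this assumption at the end of Section 2.

**Definition 1.** A crowd has *separation* at least $\rho$ if every pair of distinct classes is split with probability at least $\rho$. Its *breadth* is the least $k\ge1$ with the following property: among any concepts of its teachers that have a class in common, there are at most $k$ whose intersection is the same.

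Positive separation is necessary for the task to be solvable. Breadth is small in the situations described above.

- If the teachers use one taxonomy, each at her own depth in each branch, then $k=1$.
- If each teacher uses one of $d$ taxonomies, then $k\le d$.
- If the classes lie on a scale, which each teacher cuts into her own intervals, then $k\le2$. Boxes in $d$ such scales give $k\le 2d$.

An algorithm is *correct* on a crowd if its expected fraction of mislabeled instances tends to $0$ as $n\to\infty$, uniformly in $\sigma$.

**Definition 2.** Let $\mathcal D$ range over the crowds on $[c]$ with breadth at most $k$ and separation at least $\rho$. The *efficiency* of an algorithm that is correct on all of them, for all large $c$, is
$$
f(\alpha,k,\rho,\mathbf{alg})=\liminf_{c\to\infty}\ \inf_{\mathcal D}\ \liminf_{n\to\infty}\ \frac{n}{\sup_\sigma \mathbf{labels}(\mathbf{alg},\mathcal D,\sigma,l)},
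$$
where $\mathbf{labels}$ is the expected number of labels used. We write $f^*=f^*(\alpha,k,\rho)$ for the supremum over algorithms.

Thus $1/f^*$ is the optimal number of labels per instance.

### 1.3 Main results

Throughout the paper, let
$$
B=\begin{cases}\ln(e/\rho)& k=1,\\ k\ln(e/\rho)+2\sqrt{k+1}+2& k\ge2.\end{cases}
$$

**Theorem 1.** For all $\alpha>0$, $k\ge1$ and $0<\rho<1$,
$$
\max\Big\{\frac1{2\alpha},\ k\ln\frac e\rho\Big\}\ \le\ \frac1{f^*(\alpha,k,\rho)}\ \le\ \Big(\sqrt{1/\alpha}+\sqrt{B+1/\alpha}\Big)^2 .
$$

The right side is at most $4/\alpha+2B$, and $B\le4k\ln(e/\rho)$. The theorem therefore has three consequences.

1. With absolute constants, $1/f^*=\Theta\big(1/\alpha+k\ln(e/\rho)\big)$.
2. If $\min(1,\alpha)\,k\ln(e/\rho)\to\infty$, then $1/f^*=(1+o(1))\,k\ln(e/\rho)$.
3. For a taxonomy, $\lim_{\alpha\to\infty}f^*(\alpha,1,\rho)=1/(1+\ln(1/\rho))$.

For example, suppose that each distinction in a taxonomy is known to one teacher in a hundred, and that workloads are large. The worst-case cost is then about $5.6$ labels per instance.

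Section 2 gives the algorithm. Section 3 proves the lower bounds, and shows that both teacher selection and bounded breadth are needed for a logarithmic cost. Section 4 considers agreement on names, and answers a question of Gilad-Bachrach et al. about it.

## 2 A label-efficient algorithm

The algorithm keeps a set $A$ of candidate classes for each instance. Ideally, each label would replace $A$ by its intersection with the teacher's concept, but we do not know her concepts. We will see that a short test reveals most of every large concept. A label then either achieves the ideal update or removes order $l$ candidates, and the latter can happen only $O(1/\alpha)$ times.

### 2.1 Testing a teacher

Fix a crowd of breadth at most $k$. For nonempty $Z\subseteq[c]$, let $\mathrm{cl}(Z)$ be the intersection of all concepts of the crowd that contain $Z$, or $[c]$ if there are none. Put $\mathrm{cl}(\emptyset)=\emptyset$. A teacher who gives one name to all of $Z$ gives this name to all of $\mathrm{cl}(Z)$. Let
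$$h=\big\lceil 3(k+1)\sqrt c\,\ln(c+1)\big\rceil .$$

**Lemma 1.**

(a) Every nonempty $A\subseteq[c]$ has a nonempty subset $T(A)$ of size at most $k+1$ with $A\subseteq\mathrm{cl}(T(A))$. A teacher splits $A$ if and only if she splits $T(A)$.

(b) There is a nonempty $R\subseteq[c]$ of size at most $h$ such that $|C\setminus\mathrm{cl}(C\cap R)|\le\sqrt c$ for every concept $C$.

**Proof.** (a) Fix $z_0\in A$. Let $T=\{z_0,\dots,z_j\}$ be minimal among the subsets of $A$ that contain $z_0$ and satisfy $A\subseteq\mathrm{cl}(T)$. For each $i\ge1$, minimality gives a concept $C_i$ that contains $T\setminus\{z_i\}$ but not $A$. Hence $z_i\notin C_i$. The concepts $C_1,\dots,C_j$ share $z_0$, and omitting any of them enlarges their intersection. So $j\le k$. The second assertion holds because a concept containing $T$ contains $A$.

(b) By (a), there are at most $(c+1)^{k+1}$ sets of the form $\mathrm{cl}(Z)$. A sample of $h$ independent uniform classes misses a given set of size greater than $\sqrt c$ with probability at most $e^{-h/\sqrt c}\le(c+1)^{-3(k+1)}$. By the union bound, some sample $R$ meets every set $\mathrm{cl}(Z)\setminus\mathrm{cl}(Z')$ of size greater than $\sqrt c$. Since $C=\mathrm{cl}(C)$, the set $C\setminus\mathrm{cl}(C\cap R)$ has this form. It does not meet $R$, so its size is at most $\sqrt c$. ∎

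A teacher who labels $R$ divides it into groups with equal names. We call the closures of these groups her *cores*. We know her name for every class in a core, although we have not asked for it. She is *fine for $A$* if each of her cores omits more than $m$ classes of $A$, where $m$ is chosen below. A teacher who is fine for a subset of $A$ is also fine for $A$.

### 2.2 The screening algorithm

Fix $\beta\in(0,1)$, take $c$ large, and set
$$m=\lfloor\beta l\rfloor,\qquad N=\lceil c^{1/4}\rceil,\qquad b=l-m-h-k-1 .$$

---

**Algorithm 1: The screening algorithm**

**Input:** $n$ instances, the representatives, $k$ and $\beta$.

**Output:** a class for each instance.

1. *Survey.* Have each set of at most $h+1$ classes labeled by $\lceil\sqrt n\rceil$ new teachers. For $1\le|Z|\le h$, declare $z\in\mathrm{cl}(Z)$ unless some teacher gave one name to all of $Z$ and another name to $z$. Use these closures to compute $R$ and the sets $T(A)$ as in Lemma 1.
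2. Give every instance the candidate set $[c]$ and put it in stage 1.
3. While some instance has more than one candidate, perform a *round*. Group these instances by candidate set and stage. Cut each group into batches of size $b$, with at most one smaller batch. For each batch, with candidate set $A$, do the following using new teachers.
   - (a) If the batch is in stage 1, let $N$ teachers label $R$, and select one who is fine for $A$. If there is none, move the batch to stage 2.
   - (b) If the batch is now in stage 2, let teachers label $T(A)$ until one splits it. Select her and let her label $R$.
   - (c) Let $K$ be the largest intersection of $A$ with a core of the selected teacher. Choose $W\subseteq A\setminus K$ of size $\min(m,|A\setminus K|)$. Let her label $W$ and the batch.
   - (d) From the candidate set of each instance, delete the classes of $K\cup W$ whose name differs from the name of that instance.
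4. Output the remaining candidate of each instance.

If an instruction cannot be carried out, or $n^2$ labels have been used, stop with arbitrary output.

---

No teacher is asked for more than $(k+1)+h+m+b=l$ labels.

**Theorem 2.** On every crowd of breadth at most $k$ and separation at least $\rho$, the screening algorithm labels all instances correctly with probability tending to $1$ as $n\to\infty$. Its efficiency satisfies
$$
\frac1f\le\frac1{1-\beta}\Big(\frac1{\alpha\beta}+B\Big).
$$

The right side equals $\frac{1/\alpha}{\beta}+\frac{B+1/\alpha}{1-\beta}$. Its minimum over $\beta$ is the upper bound in Theorem 1.

The proof rests on two lemmas. The first describes the effect of one label when the survey is accurate.

**Lemma 2.** Let $C$ be the selected teacher's concept that contains the class of an instance. Step (d) deletes no class of $C$. If the teacher is fine for $A$, it deletes at least $m-\sqrt c$ classes. Otherwise it replaces $A$ by $A\cap C$.

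**Proof.** The deleted set is $(K\cup W)\setminus C$. If the teacher is not fine, then $|A\setminus K|\le m$, so $K\cup W=A$. If she is fine, then $|K\cup W|=|K|+m$. The set $\mathrm{cl}(C\cap R)$ is empty or is a core, so Lemma 1(b) gives $|A\cap C|\le|K|+\sqrt c$. Subtracting proves the claim. ∎

The second lemma bounds the number of ideal updates.

**Lemma 3.** Fix $y\in A_0\subseteq[c]$. Let $t_1,t_2,\dots$ be independent teachers, let $C_j$ be the concept of $t_j$ containing $y$, and put $A_j=A_{j-1}\cap C_j$. The expected number of $j$ for which $t_j$ splits $A_{j-1}$ is at most $B$.

**Proof.** Let $r_j$ be the probability, given $t_1,\dots,t_j$, that a new teacher splits $A_j$. We must bound $\sum_{j\ge0}\mathbb E\,r_j$. By separation, either $r_j=0$ or $r_j\ge\rho$.

*The case $k=1$.* The concepts containing $y$ are nested, so the possible values of $A_j$ form a chain. Fix $u>0$. Let $A'$ be the smallest member of the chain that is split with probability at least $u$; if there is none, then $r_j<u$ always. If $r_j\ge u$, then $A_j\supseteq A'$, so none of $t_1,\dots,t_j$ splits $A'$. Hence $\Pr[r_j\ge u]\le(1-u)^j$. For $u\le\rho$, the events $r_j\ge u$ and $r_j\ge\rho$ coincide. Therefore
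$$
\sum_{j\ge0}\mathbb E\,r_j=\int_0^1\sum_{j\ge0}\Pr[r_j\ge u]\,du\le\int_0^1\frac{du}{\max(u,\rho)}=\ln\frac e\rho .
$$

*General $k$.* For an index set $S$, write $A(S)=A_0\cap\bigcap_{i\in S}C_i$. Let $s\ge1$ and $I=\{1,\dots,j+s\}$. Call an $s$-element set $V\subseteq I$ *exposed* if every teacher indexed by $V$ splits $A(I\setminus V)$. By symmetry,
$$
\mathbb E\,r_j^s=\mathbb E[\text{number of exposed sets}]\Big/\binom{j+s}{s}. \tag{1}
$$

Choose $S\subseteq I$ with $|S|\le k$ and $A(S)=A(I)$. If $i\notin S$, then $A(I\setminus\{i\})\subseteq A(S)\subseteq C_i$, so $\{i\}$ is not exposed. Thus (1) with $s=1$ gives
$$
\mathbb E\,r_j\le\min\big(1,\,k/(j+1)\big). \tag{2}
$$

For general $s$, choose for each exposed $V$ a set $S_V\subseteq I\setminus V$ with $|S_V|\le k$ and $A(S_V)=A(I\setminus V)$. Every other exposed set $V'$ meets $S_V$. Indeed, otherwise any $i\in V'\setminus V$ would satisfy
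$$A(I\setminus V')\subseteq A(S_V)=A(I\setminus V)\subseteq C_i,$$
and $V'$ would not be exposed.

Order $I$ uniformly at random. The event that all of $S_V$ precedes all of $V$ has probability at least $1/\binom{k+s}{s}$. These events are disjoint for distinct $V,V'$, because an element of $V'\cap S_V$ and an element of $V\cap S_{V'}$ cannot each precede the other. So there are at most $\binom{k+s}{s}$ exposed sets. Since $r_j\le\rho^{1-s}r_j^s$, equation (1) gives
$$
\mathbb E\,r_j\le\rho^{1-s}\,\frac{(k+1)\cdots(k+s)}{(j+1)\cdots(j+s)}. \tag{3}
$$

Take $s=1+\lceil\sqrt{k+1}\rceil$ and $J=\lfloor(k+s)/\rho\rfloor$. By (2),
$$\sum_{j<J}\mathbb E\,r_j\le k+k\ln(J/k)\le k\ln(e/\rho)+s .$$
The sum of (3) over $j\ge J$ telescopes. As $\rho(J+1)\ge k+s$, we obtain
$$
\sum_{j\ge J}\mathbb E\,r_j\le\frac{k+1}{s-1}\prod_{i=1}^{s-1}\frac{k+1+i}{\rho(J+i)}\le\frac{k+1}{s-1}\le\sqrt{k+1}.
$$
The two sums total at most $B$. ∎

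**Proof (of Theorem 2).** For fixed $c$, the survey costs $O(\sqrt n)$ labels. It never rejects a true relation $z\in\mathrm{cl}(Z)$. A false relation is refuted by each teacher who labels $Z\cup\{z\}$ with a fixed positive probability. Hence the survey is accurate except with probability $e^{-\Omega(\sqrt n)}$, where the constant depends on the crowd. Failure contributes $o(1)$ expected labels, owing to the cap of $n^2$. We may therefore analyze the algorithm with the true closures and without the cap.

*Labels given to one instance.* Fix an instance $x$. By Lemma 2 its class is never deleted, and its candidate set shrinks in every round. At most $M=c/(m-\sqrt c)$ of its labels come from fine teachers. In particular, it receives at most $M$ labels in stage 1.

Let $A^*$ be its candidate set on entering stage 2, and let $r$ be the probability that a random teacher is fine for $A^*$. Put $r=0$ if $x$ never enters stage 2. Step (a) is executed for $x$ at most $M+1$ times. If fine teachers have probability $u$ in one execution, it moves $x$ to stage 2 with probability $(1-u)^N$. Thus
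$$\mathbb E\,r\le(M+1)\max_{0\le u\le1}u(1-u)^N\le(M+1)/N .$$

Divide stage 2 into *runs* by cutting after each label from a fine teacher. There are at most $M+1$ runs. During a run the recruited teachers are independent, and by Lemma 1(a) the selected ones are exactly those who split the current set. By Lemma 2, this set follows the process of Lemma 3 until the last label of the run. So each run has expected length at most $B$, given the past.

A teacher who is fine for the current set is fine for $A^*$, and a recruited teacher is selected with probability at least $\rho$. Hence each selected teacher is fine with conditional probability at most $r/\rho$. Given $A^*$, a second run therefore occurs with probability at most $Br/\rho$. The expected number of labels given to $x$ is consequently at most
$$
M+B+\frac{B\,\mathbb E\,r}{\rho}\,MB=\frac1{\alpha\beta}+B+o(1). \tag{4}
$$
Here $o(1)$ refers to $c\to\infty$, uniformly in the crowd and in $\sigma$.

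*Labels given to representatives.* The expected cost of a batch, including all dismissed teachers, is at most $l+Nh+(k+1)/\rho=(1+o(1))\,l$. A full batch gives one label to each of $b=(1-\beta-o(1))\,l$ instances. There are at most $c$ rounds, so at most $c\,2^{c+1}$ batches are not full, independently of $n$. Multiplying (4) by $(1+o(1))/(1-\beta)$ gives the stated cost.

Finally, by Markov's inequality the cap is reached with probability $O(1/n)$. ∎

If representatives are not supplied, draw $\lceil n^{1/4}\rceil$ random instances and show each pair to $\lceil n^{1/4}\rceil$ teachers. This costs $o(n)$ labels and, with probability tending to $1$, sorts the sample into its classes. Run the algorithm on these classes. The missing classes hold a vanishing expected fraction of the data, and each of their instances takes part in at most $c$ rounds. The same efficiency is thus attained, with a vanishing fraction of errors up to a renaming of the classes.

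## 3 The optimal efficiency

In this section the classes of the instances are drawn independently, and the algorithm may know the crowd. We write $L_x$ for the number of labels given to $x$, and $\varepsilon_x$ for the probability that $x$ is mislabeled. For a correct algorithm, the average of $\varepsilon_x$ tends to $0$ as $n\to\infty$. We may assume that the expected cost is finite. Theorems 3 and 4 together complete the proof of Theorem 1.

### 3.1 The cost of unequal concepts

We construct teachers who each measure one linear feature of the class. They do so to a precision that varies from class to class.

**Theorem 3.** For all $\alpha>0$, $k\ge1$ and $0<\rho<1$, we have $1/f^*\ge k\ln(e/\rho)$. This remains true if the algorithm may choose any teacher of the crowd, is told her concepts and their names, and may ask her for any number of labels.

**Proof.** Let $q$ be a large prime, and let $D$ be the largest integer with $(1-1/q)^D\ge\rho$. Then $D\ge1$, and $D/q\to\ln(1/\rho)$ as $q\to\infty$. The classes of the instances are uniform in $G=(\mathbb Z/q^D\mathbb Z)^k$. For $c>|G|$, add classes that never occur and that are singleton concepts for every teacher.

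A teacher is given by a uniform vector $a\in G$ and independent uniform *stop digits* $s_1,\dots,s_{D-1}\in\{0,\dots,q-1\}$. On class $y$ she reads the base-$q$ digits of $a\cdot y$, starting with the least significant. She stops after the first position $i<D$ whose digit equals $s_i$, or after position $D$ if there is none. Her label is the string she has read. A string of length $d$ describes a concept of the form $\{y:a\cdot y\equiv w \pmod{q^d}\}$.

*Separation.* Let $y\ne z$. Then $a\cdot(y-z)$ is uniform on a nontrivial subgroup, so it is nonzero with probability at least $1-1/q$. Given $a$, the teacher reads all the digits of $a\cdot y$ with probability $(1-1/q)^{D-1}$. So she splits $\{y,z\}$ with probability at least $\rho$.

*Breadth.* Concepts containing $y$ have the form $y+\{g:\chi_i\cdot g=0\}$, where $\chi_i=q^{D-d_i}a_i$. Their intersection depends only on the subgroup $\Gamma\le G$ generated by the $\chi_i$. We have
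$$|\Gamma/q\Gamma|=|\{\gamma\in\Gamma:q\gamma=0\}|\le q^k,$$
so at most $k$ of the $\chi_i$ suffice to span the vector space $\Gamma/q\Gamma$. The subgroup $\Gamma'$ that they generate satisfies $\Gamma=\Gamma'+q\Gamma=\dots=\Gamma'+q^D\Gamma=\Gamma'$. Hence the breadth is at most $k$.

*Cost.* Fix $x$. Condition on the algorithm's randomness, the sequence of recruited teachers, and the classes of the other instances. At every time, the class $y$ of $x$ is uniform on a coset of a subgroup $H$, and initially $H=G$. If the algorithm stops with $H\ne\{0\}$, it errs on $x$ with probability at least $1/2$. In that case, continue with at most $|G|$ labels from suitably chosen teachers until $H=\{0\}$. This adds at most $2|G|\varepsilon_x$ expected labels.

Consider a label from a teacher with vector $a$, and write $a\cdot H=q^v\mathbb Z/q^D\mathbb Z$. The first $v$ digits of $a\cdot y$ are already known, and the others are independent and uniform. If she reads $d\le v$ digits, nothing changes. Otherwise, call the digits in positions $v+1,\dots,d$ *new*. The group $H$ is then replaced by $\{g\in H:a\cdot g\equiv0\pmod{q^d}\}$, which has index $q^{d-v}$. Since $|H|$ falls from $q^{kD}$ to $1$, exactly $kD$ new digits are read in total.

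Let $F$ be the number of new digits read in position $D$. Each of them ends a label. Each of the other $kD-F$ new digits ends a label with conditional probability $1/q$. Hence the expected number of labels is at least $\mathbb EF+(kD-\mathbb EF)/q$.

We claim that $F\ge k$. The subgroup $G_0=q^{D-1}G$ has order $q^k$. A label with $d<D$ leaves $H\cap G_0$ unchanged. A label with a new digit in position $D$ divides $|H\cap G_0|$ by at most $q$. As this order must reach $1$, the claim follows. Therefore
$$
\mathbb E\,L_x+2|G|\varepsilon_x\ \ge\ \frac{kD}{q}+k\Big(1-\frac1q\Big).
$$
Average over $x$, and let $n\to\infty$ and then $c\to\infty$. Since $q$ is arbitrarily large, the theorem follows. ∎

### 3.2 The cost of coordination

The next bound is essentially due to Gilad-Bachrach et al. We give a proof because our algorithms may question a teacher adaptively and may make a few errors.

**Theorem 4.** Suppose that every teacher distinguishes all classes and names them by a uniformly random permutation. In the limit $n\to\infty$ and then $c\to\infty$, a correct algorithm needs at least $\max\{1,1/(2\alpha)\}$ labels per instance.

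**Proof.** Let the classes be uniform in $[c]$. Equivalently to the stated naming rule, each teacher holds a random list of the names, and assigns them to classes in order of first appearance. Fix $x$ and an integer $j\ge0$ with $j\alpha<1$. Condition on these lists, the algorithm's randomness, and the classes of the other instances.

Imagine a run in which $x$ matches no other instance. Follow it until it halts or requests label number $j+1$ for $x$. The at most $j$ teachers who have labeled $x$ have seen at most $jl$ other classes. If the class of $x$ is not among these, the real run agrees with the imagined one up to this point. If the imagined run halts, its output is right for at most one such class. Hence
$$\Pr[L_x>j]+\varepsilon_x\ge1-1/c-j\alpha .$$
The case $j=0$ gives the bound $1$. The positive values of the right side sum to at least $(1-1/c)^2/(2\alpha)$, and there are at most $1+1/\alpha$ of them. Averaging over $x$ gives the other bound. ∎

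### 3.3 The need for selection and bounded breadth

The algorithms of Gilad-Bachrach et al. hand each teacher one batch, fixed before she answers. With unequal concepts this restriction is expensive.

**Theorem 5.** If every teacher receives a single batch, then $1/f\ge\max\{1,1/(2\alpha)\}/\rho$, even for $k=1$.

**Proof.** With probability $\rho$, draw a teacher as in Theorem 4. Otherwise draw a teacher whose only concept is $[c]$. This crowd has breadth $1$ and separation $\rho$. Teachers of the second kind can be simulated for free, which yields a correct algorithm for the crowd of Theorem 4. Each batch is fixed before the kind of its teacher is known, so the expected cost of the new algorithm is $\rho$ times that of the original. Now apply Theorem 4. ∎

Theorem 3 shows that efficiency can be arbitrarily small when breadth is unbounded. In fact, no family of teachers with unbounded breadth has a cost logarithmic in $1/\rho$.

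**Theorem 6.** Let a family of teachers have breadth at least $\kappa\ge2$. Then some crowd of these teachers, restricted to $\kappa+1$ classes, has separation $\rho=1/\kappa$ and requires at least $1/(2\rho)$ labels per instance, for every workload.

**Proof.** There are concepts $C_1,\dots,C_\kappa$ with a common class $z_0$, none of which can be omitted from their intersection. Choose $z_i$ in all of them except $C_i$. On $\{z_0,\dots,z_\kappa\}$, a teacher who uses $C_i$ isolates $z_i$ and merges the rest. The uniform mixture of these teachers has separation $1/\kappa$.

Let the classes be uniform. Each label of $x$ tests one guess for its class. Repeat the argument of Theorem 4, with the imagined run in which every guess fails. It gives $\Pr[L_x>j]+\varepsilon_x\ge(\kappa-j)/(\kappa+1)$ for $0\le j\le\kappa$. The right sides sum to $\kappa/2$. ∎

## 4 Teachers who agree on names

By Theorem 3, even complete knowledge of the teachers' names does not reduce the cost of unequal concepts. Agreement on names is also of limited use in the original model, unless it is perfect.

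In that model each teacher distinguishes all classes and receives one batch. No representatives are supplied, and the output partition must always be right. Suppose that a teacher uses the true name of each class with probability at least $p$. Efficiency $1$ is attainable for $p=1$. Gilad-Bachrach et al. asked whether efficiency near $1$ is attainable for $p$ slightly below $1$. The answer is negative for every fixed $\alpha$.

**Theorem 7.** In this model, for every $p<1$ there is a crowd on which the efficiency of every algorithm is at most $\alpha/(\alpha+1-e^{-\alpha})$.

This equals the limit, as $p\to1$, of the guarantee they give for their $C^4$ algorithm.

**Proof.** Let each teacher use the true names with probability $p$, and a uniformly random permutation otherwise. Draw the classes independently and uniformly from $[c-1]$. Join two instances if some teacher gave them the same name.

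When the algorithm stops, each class must be connected. Otherwise, move one of its components to the unused class $c$. This changes the correct output but not the partition of any batch, so the same transcript has positive probability on both inputs.

Suppose that batch $i$ has $b_i$ instances from $d_i$ classes, and that $u_i$ of these instances have not been labeled before. Connectivity gives $\sum_i(b_i-d_i)\ge n-c$ and $\sum_iu_i\ge n-c$. Given the past, the classes of the $u_i$ new instances are independent and uniform. So the conditional expectation of $d_i$ is at least
$$\phi(u_i),\qquad\text{where }\ \phi(u)=(c-1)\Big(1-\big(1-\tfrac1{c-1}\big)^{u}\Big).$$
By concavity, $\phi(u_i)\ge u_i\,\phi(l)/l$. Therefore $\mathbb E\sum_ib_i\ge(n-c)(1+\phi(l)/l)$. Finally, $\phi(l)/l\to(1-e^{-\alpha})/\alpha$ as $c\to\infty$. ∎

## 5 Conclusions and further research

We have determined, up to an absolute constant, the cost of consistent labeling when teachers differ in names, in resolution and in the boundaries of their concepts. Private names cost order $1/\alpha$ labels per instance. Unequal concepts cost $k\ln(e/\rho)$, with a sharp leading constant. Short tests make these costs additive, whereas without selection the cost is at least $1/(2\alpha\rho)$.

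Several questions remain. Our bounds differ by a constant factor when $1/\alpha$ is comparable to $k\ln(e/\rho)$ or larger. We also take $n\to\infty$ first, as the original definition of efficiency does. The survey and the incomplete batches have costs that are superpolynomial in $c$, and it would be useful to obtain the same guarantee for data sets of moderate size. Finally, our teachers are coarse but never careless, and extending the analysis to noise that depends on the teacher and the class is a natural next step.

## References

Aschenbrenner, M., Dolich, A., Haskell, D., Macpherson, D., & Starchenko, S. (2016). Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. Amer. Math. Soc.*, 368.

Black, H., Mazumdar, A., & Saha, B. (2025). Learning partitions with optimal query and round complexities. arXiv:2505.05009.

Bollobás, B. (1965). On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 16.

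Chakrabarty, D., Dudeja, A., & Saulpic, D. (2026). Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176.

Cohn, D., Atlas, L., & Ladner, R. (1994). Improving generalization with active learning. *Machine Learning*, 15.

Fotakis, D., Kalavasis, A., Kontonis, V., & Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. *COLT*.

Gärtner, B., & Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25.

Gilad-Bachrach, R., Bar-Hillel, A., & Ein-Dor, L. (2009). Efficient human computation: the distributed labeling problem. arXiv preprint.

Gomes, R., Welinder, P., Krause, A., & Perona, P. (2011). Crowdclustering. *NIPS*.

Hanneke, S. (2016). Refined error bounds for several learning algorithms. *JMLR*, 17.

Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *JMLR*, 16.

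Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2.

Ho, C.-J., Jabbari, S., & Vaughan, J. W. (2013). Adaptive task assignment for crowdsourced classification. *ICML*.

Jain, A., Seo, J. Y., Goel, K., Kuznetsov, A., Parameswaran, A., & Sundaram, H. (2016). It's just a matter of perspective(s): crowd-powered consensus organization of corpora. arXiv:1601.02034.

Katona, G. O. H. (1974). Solution of a problem of A. Ehrenfeucht and J. Mycielski. *J. Combin. Theory Ser. A*, 17.

Wiener, Y., Hanneke, S., & El-Yaniv, R. (2015). A compression technique for analyzing disagreement-based active learning. *JMLR*, 16.
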